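# Polynomially Conditioned Coupled Riccati Equations Can Be Solved Almost as Fast as They Can Be Evaluated

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal control of a jump linear system with $N$ modes, $n$ states and $\mu$ possible transitions leads to $N$ coupled Riccati equations. Assume that they have a mean-square stabilizing solution, and that $\kappa$ bounds the data, the solution and the closed-loop Gramian. For every fixed $\delta>0$, we give a randomized algorithm that computes this solution to accuracy $\epsilon$ in $O((Nn^\omega+\mu n^2)(Nn\kappa)^\delta\log(1/\epsilon))$ operations. Arithmetic is exact, and a product or Hermitian eigendecomposition of order $n$ is charged $n^\omega$. The first factor is the cost of evaluating the equations once. No initial stabilizing gain is needed, and the coupling is accessed only by applying it and its adjoint. The method works for every completely positive coupling, which covers discrete time, state discontinuities, and state- and control-dependent noise. For $n=1$, its linear part is a matrix-free solver for polynomially conditioned nonsymmetric M-matrices, with almost linear overhead.

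## NOTATION

For a matrix $X$, $\|X\|$ is the spectral norm, $|X|$ the Frobenius norm and $\|X\|_p$ the Schatten norm. Norms and adjoints of linear maps between matrix spaces refer to $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. We identify $(X_1,\dots,X_N)$ with a block diagonal matrix. The algebra of such matrices with complex blocks of order $n$ is $\mathfrak A$. A map is *completely positive* (CP) if it has the form $X\mapsto\sum_kF_k^*XF_k$; the $F_k$ are a *Kraus family* for it.

## I. INTRODUCTION

We study the cost of solving

$$A_i^TX_i+X_iA_i-X_iB_iR_i^{-1}B_i^TX_i+Q_i+\sum_{j=1}^N\pi_{ij}X_j=0,\qquad i=1,\dots,N,\tag{1}$$

where $Q_i\ge0$, $R_i>0$, and $(\pi_{ij})$ generates a Markov chain $\theta(t)$ with $\mu$ nonzero transition rates. The stabilizing solution gives the feedback $u=-R_\theta^{-1}B_\theta^TX_\theta x$. Among stabilizing controls for $\dot x=A_\theta x+B_\theta u$, it minimizes $\mathbb E\int_0^\infty(x^TQ_\theta x+u^TR_\theta u)\,dt$ [2].

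Without coupling, (1) reduces to $N$ Hamiltonian eigenproblems of order $2n$. Ait Rami and El Ghaoui [1] pointed out that this route is lost when the modes interact. They replaced the earlier iterations [3], [4] by a semidefinite program, and closed by suggesting that a solver adapted to the structure should be much cheaper. We ask how much the coupling really has to cost.

There are of order $Nn^2$ unknowns. One step of an interior-point method [1], [5] or of Newton's method [6], carried out by dense elimination, costs $O((Nn^2)^\omega)$. Splitting and Krylov iterations have cheap steps, but their convergence bounds deteriorate with the stability margin; see [8] for a survey and [9], [10] for recent work. The doubling iteration of Guo and Liang [7] restores a symplectic structure, but its matrices grow at every step.

We show that for polynomially conditioned problems, with a fixed or inverse polynomial tolerance, solving (1) costs at most $O((Nn)^\delta)$ times as much as evaluating it, for any $\delta>0$. The essential feature is the almost linear dependence on the number of modes, obtained together with the exponent $\omega$ in the state dimension. If the modes were merged into one system of order $Nn$, a single dense operation would already be charged $(Nn)^\omega$.

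The closest published results concern linear equations. Directed Laplacians and M-matrices with explicitly listed entries can be solved in almost or nearly linear time [11], [12]. The same holds for Hermitian block diagonally dominant matrices with bounded block size [13], a class that does not contain the linearizations of (1). Jambulapati et al. [14] recover a symmetric Laplacian preconditioner from matrix-vector products, in time nearly quadratic in $N$.

As in [14], we learn a preconditioner, and as in [11], [15], we work through a hierarchy of time scales. The main step is to approximate a CP contraction on $\mathfrak A$ from few evaluations, in time almost $Nn^\omega$, although it may couple all $N^2$ pairs of modes. For this we adapt heavy-hitter sketches [16], column sampling [17], greedy approximation [18], and the weighting ideas behind the noncommutative Grothendieck inequalities [19].

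Section II describes the equations and the cost model, and Section III states the results. Sections IV and V discuss their scope, and Section VI gives examples. The proofs are in the Appendix.

## II. PRELIMINARIES

Let $A,B,Q,R$ be real and block diagonal, with $n$ states and $n_u\le n$ inputs per mode. Let $\Delta$ be a CP map, with a real Kraus family, from $\mathfrak A$ to $N$-tuples of matrices of order $n+n_u$. Define, mode by mode,

$$\begin{bmatrix}\mathcal M_{11}&\mathcal M_{12}\\ \mathcal M_{21}&\mathcal M_{22}\end{bmatrix}
=\begin{bmatrix}A^TX+XA+Q&XB\\B^TX&R\end{bmatrix}+\Delta(X).$$

We consider the equation

$$\mathcal R(X):=\mathcal M_{11}-\mathcal M_{12}\mathcal M_{22}^{-1}\mathcal M_{21}=0.\tag{2}$$

To obtain (1), add $\pi_{ii}I/2$ to $A_i$ and put $\Delta(X)_i=\operatorname{diag}(\sum_{j\ne i}\pi_{ij}X_j,\,0)$.

The closed-loop operator of a gain $K$ is

$$\mathcal L_K(Y)=(A+BK)^TY+Y(A+BK)+\begin{bmatrix}I\\K\end{bmatrix}^T\Delta(Y)\begin{bmatrix}I\\K\end{bmatrix}.$$

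An operator is *stable* if its spectrum lies in the open left half-plane. The gain $K$ is *mean-square stabilizing* if $\mathcal L_K$ is stable.

Put $K(X)=-\mathcal M_{22}^{-1}\mathcal M_{21}$. For symmetric $X$ with $\mathcal M_{22}>0$, completing the square gives

$$\mathcal R(X)\le\mathcal L_K(X)+Q+K^TRK,\quad\text{with equality for }K=K(X).\tag{3}$$

The derivative of $\mathcal R$ at $X$ is $\mathcal L_{K(X)}$.

Our hypothesis is the following.

**H)** We have $Q\ge0$ and $R>0$, and (2) has a solution $X_\star\ge0$ for which $\mathcal L_\star=\mathcal L_{K(X_\star)}$ is stable. A number $\kappa\ge2$ is given that bounds the spectral norms of $A$, $B$, $Q$, $R$, $R^{-1}$, $\Delta(I)$, $X_\star$ and $\mathcal L_\star^{-1}(I)$.

For (1), such a solution exists under the stabilizability and observability assumptions of [1], [2]. The Gramian $-\mathcal L_\star^{-1}(I)$ measures $\mathbb E\int_0^\infty|x|^2dt$ under the optimal feedback.

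We use two standard facts.

**Theorem 2.1** ([6]): Let $\mathcal L(X)=A^*X+XA+\Phi(X)$ on $\mathfrak A$, with $A\in\mathfrak A$ and $\Phi$ CP. Then $e^{t\mathcal L}$ is CP for $t\ge0$. The operator $\mathcal L$ is stable if and only if $\mathcal L(P)<0$ for some $P>0$. In that case $(\lambda-\mathcal L)^{-1}$ is CP for all $\lambda\ge0$.

**Theorem 2.2** ([5], [6]): Consider a mean-square stabilizable linear Itô system with state- and control-dependent noise, and positive definite state and control weights. Its Riccati equation has a unique positive semidefinite solution $X$. This solution is positive definite and stabilizing, and $x_0^TXx_0$ is the optimal cost from $x_0$.

*Cost model.* We count exact arithmetic operations, comparisons, and draws of uniform or Gaussian variables. We fix $\omega\in[2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. A Hermitian eigendecomposition is a primitive with the same charge; [20] attains this cost for approximate decompositions, up to logarithms. We write $t_\Delta$ for the cost of applying $\Delta$ or $\Delta^*$. For (1), $t_\Delta=O((N+\mu)n^2)$.

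## III. MAIN RESULT

Put $M=Nn\kappa$ and let $0<\epsilon\le1/2$. In the following statements, $\delta>0$ is arbitrary but fixed, and the algorithms succeed with probability at least $1-1/M$.

**Theorem 3.1:** Under H), one can compute a symmetric $X$ such that $|X-X_\star|\le\epsilon$ and $K(X)$ is mean-square stabilizing, in

$$O\big((Nn^\omega+t_\Delta)\,M^\delta\log(1/\epsilon)\big)$$

operations. The coupling is accessed only through evaluations of $\Delta$ and $\Delta^*$.

The proof reduces (2) to $O(\log M)$ operators of the following kind.

**Theorem 3.2:** Let $\mathcal L$ be as in Theorem 2.1, stable, and with $\|\mathcal L\|,\|\mathcal L^{-1}\|\le\kappa$. Count one evaluation of $\mathcal L$ or $\mathcal L^*$, together with $Nn^\omega$ operations, as one unit. In $O(M^\delta)$ units, and with no other access to $\mathcal L$, one can construct a linear map $\mathcal Z$ with $\|\mathcal Z-\mathcal L^{-1}\|\le\epsilon$. An application of $\mathcal Z$ takes $O(M^\delta\log(1/\epsilon))$ units.

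The case $n=1$ reads as follows.

**Corollary 3.3:** Let $G$ be a stable real matrix of order $N$ with nonnegative off-diagonal entries and $\|G\|,\|G^{-1}\|\le\kappa$. Then $Gx=b$ can be solved with error $\epsilon|b|$ using $O((N\kappa)^\delta\log(1/\epsilon))$ products with $G$ and $G^T$, and $O(N(N\kappa)^\delta\log(1/\epsilon))$ further operations.

For explicit sparse matrices, [12] gives a better bound. In the corollary, $G$ may be dense and nonsymmetric, and its entries are never read.

Theorem 3.2 rests on an approximation theorem.

**Theorem 3.4:** There is $\delta'>0$, depending on $\delta$, with the following property. Let $T$ be a CP map on $\mathfrak A$. Suppose that we are given $S>0$ in $\mathfrak A$, of condition number $M^{O(1)}$, with $T(S)\le S$ and $T^*(S)\le S$. From $O(M^\delta)$ evaluations of $T$ and $T^*$, and $O(M^\delta Nn^\omega)$ further operations, one can construct a linear map $\tilde T$ with

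$$\|T-\tilde T\|\le M^{-\delta'}.$$

The map $\tilde T$ and its adjoint can be applied in $O(M^\delta Nn^\omega)$ operations, without evaluating $T$.

*Remark:* The construction separates concentrated interactions from diffuse ones. A mode can interact strongly with many others, but only through subspaces of small total dimension. We locate these subspaces by sketching, and fit the map on them greedily. The diffuse remainder is determined by a few small groups of modes, and is treated recursively.

## IV. OTHER EQUATIONS COVERED BY THE THEOREM

Theorem 3.1 applies to each of the following whenever H) holds.

*Discrete-Time Jump Systems:* Let $p_{ij}$ be the transition probabilities, $\mu$ of them nonzero. In (2), take $A=-I/2$, $B=0$ and
$$\Delta(X)_i=[A_i\ B_i]^T\Big(\sum_jp_{ij}X_j\Big)[A_i\ B_i].$$
Then $t_\Delta=O(Nn^\omega+\mu n^2)$.

*Multiplicative Noise:* A noise term $\sum_{l=1}^L(C_{il}x+D_{il}u)\,dw_l$ in mode $i$ adds $\sum_l[C_{il}\ D_{il}]^TX_i[C_{il}\ D_{il}]$ to $\Delta(X)_i$, and $O(NLn^\omega)$ to $t_\Delta$. This includes control-dependent noise, which was outside the main theorem of [1] and was later treated by semidefinite programming in [5].

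*State Discontinuities:* If a jump from $i$ to $j$ sends $x$ to $J_{ij}x$, the coupling becomes $\sum_{j\ne i}\pi_{ij}J_{ij}^TX_jJ_{ij}$, and $t_\Delta=O((N+\mu)n^\omega)$.

*Testing Stabilizability:* Suppose only that $\kappa$ bounds the data. Run the algorithm with $Q=R=I$ and $\epsilon$ a sufficiently small fixed power of $1/M$, stopping at its time bound. If $X>0$ and $\mathcal R(X)<I$, then (3) and Theorem 2.1 certify that $K(X)$ is stabilizing. If some feedback has cost at most $\kappa|x_0|^2$ from every initial state and mode, this certificate is found with probability at least $1-1/M$. Indeed H) then holds, since $-\mathcal L_\star^{-1}(I)\le X_\star\le\kappa I$.

## V. LIMITS OF THE METHOD

The dependence on $\kappa$ is smaller than any fixed power, but we have not made it polylogarithmic. The theorem therefore says little about exponentially ill-conditioned problems, and it does not decide stabilizability exactly.

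The proof uses complete positivity, whereas [1] also allows abstract couplings that are merely positive. We do not treat the sign-indefinite equations of $H_\infty$ control.

The result is asymptotic. Its constants are large and grow rapidly as $\delta$ decreases, and we give no rounding error analysis.

## VI. EXAMPLES

We give two operation counts; we have not run numerical experiments. In both, $\kappa$ and $1/\epsilon$ are polynomial in $Nn$.

First, let the modes discretize a random parameter on a grid of fixed dimension, so that $\mu=O(N)$. Then (1) is solved in $O(N^{1+\delta}n^{\omega+\delta})$ operations. With $\omega=3$ and $N=n$, this is $O(n^{4+2\delta})$, against $O(n^9)$ for a dense Newton step and $O(n^4)$ for the uncoupled equations.

Second, consider a discrete-time plant controlled over $L$ independent two-state Markov channels. Here $N=2^L$, and the transition matrix is a Kronecker product with, in general, $N^2$ nonzero entries. Applying it factor by factor gives $t_\Delta=O(Nn^\omega+NLn^2)$. The cost is again $O(N^{1+\delta}n^{\omega+\delta})$. For fixed $n$ and $\delta<1$, this is asymptotically less than the number of transitions.

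## VII. CONCLUSION

For polynomially conditioned problems with a stabilizing solution, the absence of a Hamiltonian matrix costs less than any fixed power of the dimensions. Up to such a factor, the coupled equations can be solved in the time needed to evaluate them, simultaneously in the number of modes, transitions and states. Whether the overhead can be made polylogarithmic, and whether a practical solver can be built on these ideas, are left open.

## APPENDIX
## PROOFS OF THEOREMS 3.1, 3.2 AND 3.4

Parts A–G prove Theorem 3.4, part H proves Theorem 3.2, and part I proves Theorem 3.1. In parts A–H, letters such as $B,Q,K$ are unrelated to the control data.

### A. Conventions

Put $\Lambda=M^\delta$ with $\delta<1$. We prove bounds with a factor $\Lambda^C$, where $C$ denotes varying *absolute* constants; the theorems follow on replacing $\delta$ by $\delta/C$. Constants in $O(\cdot)$ may depend on $\delta$. We write $a\lesssim b$ for $a\le(\log M)^{O(1)}b$. Since $M$ serves only as an upper bound, we may assume it large in terms of $\delta$.

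The letters $\mathfrak B,\mathfrak C$ denote block diagonal algebras with at most $\Lambda^CN$ blocks, called modes, each of order at most $n$. Projections are orthogonal and block diagonal. A linear map is *cheap* if it and its adjoint can be applied in $\Lambda^CNn^\omega$ operations. "We can compute" means with that many operations, and $\Lambda^C$ evaluations of the given map and its adjoint.

Each Kraus operator of a CP map between such algebras can be taken to connect a single pair of modes. For a family $F$, put
$$\operatorname{col}F=\Big\|\sum F_k^*F_k\Big\|,\qquad\operatorname{row}F=\Big\|\sum F_kF_k^*\Big\|.$$
Cauchy–Schwarz, applied to $\sum\langle F_kY,XG_k\rangle$ and to $\sum\langle YG_k^*,F_k^*X\rangle$, gives

$$\Big\|X\mapsto\sum F_k^*XG_k\Big\|^2\le\min(\operatorname{col}F\operatorname{row}G,\ \operatorname{row}F\operatorname{col}G).\tag{4}$$

A CP map $T$ is *$(c,r)$-bounded* if $T(I)\le cI$, $T^*(I)\le rI$ and $cr\le1$. The numbers $c,r$ are always known, and lie between $M^{-O(1)}$ and $M^{O(1)}$. By (4), such a map has $\|T\|\le1$.

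We use the following concentration bounds [21]. In dimension $M^{O(1)}$, they hold with probability $1-M^{-a}$ for any prescribed constant $a$.

- **(C1)** A centered Gaussian matrix satisfies $\|Z\|^2\lesssim\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|)$ and $|Z|^2\lesssim\mathbb E|Z|^2$. Both norms have Gaussian tails.
- **(C2)** The mean of $k$ independent copies of a random matrix or vector of norm at most $b$ is within $\lesssim b/\sqrt k$ of its expectation. For positive semidefinite matrices whose expectation has norm at most $h$, the error is $\lesssim\sqrt{bh/k}+b/k$.
- **(C3)** A sum of independent positive semidefinite matrices, each of norm at most $b$, has norm at most twice that of its expectation plus $O(b\log M)$.

By truncation, (C2) also applies to products of Gaussian factors bounded through (C1). In particular, $\mathbb E|Z|^2$ can be estimated within 1% from $\lesssim1$ samples. There are $M^{O(1)}$ random steps in all, each using fresh samples, so we omit the failure probabilities.

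### B. Removing a Few Directions

Let $\mathcal X$ be the space of block diagonal matrices with prescribed, possibly rectangular, blocks. A *compression* is a map $\Pi X=(I-e)X(I-f)$, with $e,f$ projections. Fix an even $q=O(\log M)$, $q\ge2$, with $(\dim\mathcal X)^{1/q}\le2$. Let $G$ be a standard complex Gaussian element of $\mathcal X$.

**Lemma 1:** Let $W$ be a positive semidefinite operator on $\mathcal X$. Let $\lambda,b>0$, $0<\xi\le1/2$, and let $m\ge1$ be an integer. Assume that $\|W\|$, these parameters and their reciprocals are at most $M^{O(1)}$. With $\lesssim1/\xi$ batches of $m$ applications of $W$, and $\lesssim1/\xi$ blockwise eigendecompositions, one finds a compression with $m\operatorname{rank}e\le b$ and $\operatorname{rank}f\le b$, and identifies one of the following alternatives for $W'=\Pi W\Pi$.

1. $\|W'\|\le\lambda$.
2. $\|W'\|_q\ge\lambda/2$, and the Gaussian matrix $X=W'^{q/2}G/(\operatorname{Tr}W'^q)^{1/2}$ has a known further compression $X^\flat$ such that
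$$\mathbb E|X-X^\flat|^2\le\xi,\qquad\mathbb EX^\flat X^{\flat*}\le mh_0I,\qquad\mathbb EX^{\flat*}X^\flat\le h_0I,$$
where $1/b\le h_0\lesssim1/(\xi b)$. Moreover, $\mathbb E\langle X^\flat,WX^\flat\rangle\ge\lambda/16$.

*Proof:* Start with $e=f=0$. We use at most $t=O(q\log M/\xi)$ rounds, and put $h_0=8t/b$.

In each round, estimate $\operatorname{Tr}W'^q=\mathbb E|W'^{q/2}G|^2$ within 1%. If the resulting estimate of $\|W'\|_q$ is at most $3\lambda/4$, stop with alternative 1.

Otherwise set $Z=X$ and $h=1$. We maintain $\mathbb E|Z|^2\le1$, $\mathbb EZZ^*\le mhI$ and $\mathbb EZ^*Z\le hI$. While $h>h_0$, estimate the last two matrices within $mh/8$ and $h/8$. By (C1) and (C2), $\lesssim m$ samples suffice. Remove from $Z$, on the left and on the right, the spectral subspaces on which the estimates exceed $3mh/8$ and $3h/8$. The invariants now hold with $h/2$.

On the removed subspaces, the true matrices are at least $mh/4$ and $h/4$. Their dimensions are therefore at most $4/(mh)$ and $4/h$, and in total at most $8/(mh_0)$ and $8/h_0$. Let $X^\flat$ be the final $Z$.

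Estimate $\mathbb E|X-X^\flat|^2$ within 1%. If the estimate is at most $\xi/2$, stop with alternative 2. Otherwise add the removed subspaces to $e$ and $f$, obtaining $\Pi_+$. Jensen's inequality, in an eigenbasis of $\Pi_+W'\Pi_+$, gives

$$\operatorname{Tr}(\Pi_+W'\Pi_+)^q\le\operatorname{Tr}\Pi_+W'^q=\mathbb E|X^\flat|^2\operatorname{Tr}W'^q\le(1-\xi/4)\operatorname{Tr}W'^q.$$

This bounds the number of rounds, and hence the ranks.

Finally, Hölder's inequality gives

$$\operatorname{Tr}W'^{q-1}\le2\|W'\|_q^{q-1}.\tag{5}$$

Thus $\mathbb E\langle X,W'^{-1}X\rangle\le4/\lambda$, with the inverse taken on the range. Since $\mathbb E\langle X,X^\flat\rangle=\mathbb E|X^\flat|^2\ge1/2$, Cauchy–Schwarz proves the last assertion. ∎

### C. Optimization over Local Maps

Suppose that each mode $j$ of $\mathfrak C$ is attached to one known mode $i(j)$ of $\mathfrak B$. A CP map $\Phi:\mathfrak B\to\mathfrak C$ is *local* if $\Phi(X)_j$ depends only on $X_{i(j)}$. Its Kraus operators $V_l$ lie in the space $\mathcal V$ of matrices supported on the blocks $(i(j),j)$.

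Let $W$ be a positive semidefinite contraction on $\mathcal V$, given as a sum of $\Lambda^C$ maps $V\mapsto XVY$ with $X\in\mathfrak B$ and $Y\in\mathfrak C$. Put $\operatorname{val}\Phi=\sum_l\langle V_l,WV_l\rangle$.

**Lemma 2:** Let $c\le r$, and let $a$ be a constant. We can compute a cheap, local, $(c,r)$-bounded map $\Phi$ such that
$$\operatorname{val}\Phi'\lesssim\operatorname{val}\Phi+M^{-a}$$
for every local $(c,r)$-bounded map $\Phi'$.

*Proof:* Fix a threshold $\lambda$.

*One output mode.* Consider the block $(i(j),j)$, with its left support restricted to a projection $p$. Put $s=\lfloor r/c\rfloor$ and $p^0=p$.

At stage $k=0,1,\dots$, let $m=\min(2^k,s)$ and restrict the left support to $p^k$. Run Lemma 1 with $\xi=1/2$ for $b=1/2,1,2,\dots$, until alternative 1 first occurs. This happens for some $b\lesssim n$, because alternative 2 implies $1/2\le nh_0$. Call the removed projections $p^{k+1}$ and $f^k$. Stop when $p^{k+1}=0$ or $m=s$.

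If $b=1/2$, the removed projections vanish. Otherwise the run with $b/2$ supplied a Gaussian $X^\flat$. Take $\rho\lesssim m$ samples, enough for (C2), and multiply them by $(c/2h_0\rho)^{1/2}$. They form a family with

$$\operatorname{col}V\le c,\qquad\operatorname{row}V\le mc\le r,\qquad\sum|V_l|^2\le cb,\qquad\sum\langle V_l,WV_l\rangle\gtrsim\lambda cb.$$

Collect the families of all $O(\log M)$ stages, and let $v_j$ be their total value. Let $e$ be the last $p^{k+1}$, and let $f_j$ project onto the span of the ranges of the $f^k$. Either $e=0$, or $r\operatorname{rank}e\le rb/s\le2cb$. Hence

$$r\operatorname{rank}e+c\operatorname{rank}f_j+\sum|V_l|^2\lesssim v_j/\lambda.\tag{6}$$

Since $p-e=\sum_k(p^k-p^{k+1})$ and $W\ge0$, we also have $\langle V,WV\rangle\lesssim\lambda|V|^2$ whenever $V=(p-e)V(I-f_j)$.

At every stage, $m\operatorname{rank}p^k\lesssim n$. In a basis of the range of $p^k$, a batch of $m$ matrices therefore stacks into a matrix with $\lesssim n$ rows. The computation, and each application of the resulting CP map or its adjoint, costs $\Lambda^Cn^\omega$.

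*One input mode.* Process the output modes attached to $i$ in turn, starting with $p_1=I$. At step $t$, use the preceding construction with $p=p_t$. Let $Z_t$ be the horizontal concatenation of its family, and put $G_t=\sum_{u\le t}Z_uZ_u^*$. Obtain $p_{t+1}$ from $p_t-e$ by removing the spectral subspace of $(p_t-e)G_t(p_t-e)$ above $r$.

The subspaces removed in this last way are mutually orthogonal, and $G_t$ increases. Their total dimension is thus at most $1/r$ times the final trace of $G_t$, which is controlled by (6).

By construction, $Z_t=p_tZ_t$ and $\|p_t[Z_1\cdots Z_t]\|^2\lesssim r$. We claim that the whole concatenation has squared norm $\lesssim r$. This is the dyadic argument for triangular truncation [22]. For this argument only, set $p_t=0$ after the last step. Halving the interval $[u,v]$ makes $(p_u-p_{v+1})[Z_u\cdots Z_v]$ block triangular. Its diagonal blocks have the same form, and its off-diagonal block is a submatrix of some $p_t[Z_1\cdots Z_t]$. Induction over $O(\log M)$ halvings proves the claim.

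Do this for every $i$, and divide the resulting map by a polylogarithmic factor. We obtain a cheap, local, $(c,r)$-bounded map $\Phi_\lambda$, and a compression $\Pi_\lambda$ of $\mathcal V$, such that

$$\|\Pi_\lambda W\Pi_\lambda\|\lesssim\lambda,\qquad r\operatorname{rank}e_\lambda+c\operatorname{rank}f_\lambda\lesssim\operatorname{val}\Phi_\lambda/\lambda.\tag{7}$$

*All thresholds.* Use $\lambda=2^{-k}$ for $1\le k\le L$, and output the $\Phi_\lambda$ of largest value $v$. Enlarge the removed subspaces at level $k$ to contain those of the earlier levels. The resulting compressions $\Pi_k$ decrease, starting from the identity $\Pi_0$, and (7) still holds with $v$ in place of $\operatorname{val}\Phi_\lambda$.

A Kraus family $F$ of $\Phi'$ satisfies
$$\sum_l|F_l-\Pi_kF_l|^2\le r\operatorname{rank}e_k+c\operatorname{rank}f_k\lesssim2^kv.$$
Write $F_l=\sum_{k<L}(\Pi_k-\Pi_{k+1})F_l+\Pi_LF_l$. The triangle inequality gives
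$$\sqrt{\operatorname{val}\Phi'}\lesssim L\sqrt v+2^{-L/2}M^{O(1)}.$$
A suitable $L=O(\log M)$ completes the proof. ∎

### D. Approximating a Nearly Local Map

Call $T$ *$\eta$-local* if $\|T-\mathcal UT_1\|\le\eta$, where:

- $\mathcal U$ is a known cheap map, with a known bound $\|\mathcal U\|\le\beta\lesssim1$;
- $T_1$ is local and $(c_1,r_1)$-bounded, with $c_1\le r_1$.

The attachments of $T_1$ are known, but we need not be able to evaluate $T_1$.

**Lemma 3:** Let $T:\mathfrak B\to\mathfrak C$ be $(c,r)$-bounded. Let $P,Q\in\mathfrak B$ be projections, $d=\operatorname{rank}P$, and $\Lambda^{-C}\le\varepsilon\le1$. Assume one of the following.

- (a) $P=Q$, and $T$ is $(\varepsilon/100)$-local.
- (b) A cheap approximation of $T$ on $Q\mathfrak BQ$, with error $10^{-4}\varepsilon^2$, is known.

Then we can compute $e\le P$ and $f\le Q$, of rank at most $d/(2\Lambda)$, and a cheap approximation of $T$ on $(P-e)\mathfrak B(Q-f)$ with error $\varepsilon$.

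*Proof:* *The iteration.* Start with $\tilde T=0$. Let $E$ be the restriction of $T-\tilde T$ to the current space $(P-e)\mathfrak B(Q-f)$, and put $\sigma=\|E\|_{2q}$. Initially $\sigma\le\sqrt2$, and $\sigma$ will never increase.

We use a parameter $\gamma=\varepsilon^2/(\log M)^{O(1)}$, whose size is determined below and does not depend on the sample size. Put $t_0=\lceil65q/(\varepsilon\gamma)^2\rceil$.

In each round, apply Lemma 1 to $E^*E$ with
$$\lambda=\varepsilon^2,\qquad m=1,\qquad\xi=\gamma^2/2,\qquad b=d/(2\Lambda t_0),$$
and pass to the compressed space. Under alternative 1, we are done. Under alternative 2, $\sigma\ge\varepsilon/2$. Put

$$X=\sigma^{-q}(E^*E)^{q/2}G,\qquad Y=\sigma^{1-q}E(E^*E)^{q/2-1}G,\qquad\varphi(\mathcal A)=\operatorname{Re}\mathbb E\langle Y,\mathcal AX\rangle.$$

Then $\mathbb E|X|^2=1$, and $\mathbb E|Y|^2\le2$ by (5). The normalizing factors need only be known within 1%. The functional $\varphi$ is the derivative of $\|\cdot\|_{2q}$ at $E$, and $\varphi(E)=\sigma$.

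We shall find a contraction $\mathcal A$ on the current space with $\varphi(\mathcal A)\ge\gamma$. The Ball–Carlen–Lieb inequality [23] states that
$$\|E+H\|_p^2+\|E-H\|_p^2\le2\|E\|_p^2+2(p-1)\|H\|_p^2,\qquad p\ge2.$$
Together with convexity, it gives
$$\|E-\tau\mathcal A\|_{2q}^2\le\sigma^2-2\tau\sigma\varphi(\mathcal A)+8q\tau^2.$$
Adding $\tau\mathcal A$ to $\tilde T$, with $\tau=\varepsilon\gamma/(16q)$, therefore reduces $\sigma^2$ by at least $(\varepsilon\gamma)^2/(32q)$. There are at most $t_0$ rounds, which gives the rank bounds.

Estimate $\varphi(T)$ within $\varepsilon/100$. If the estimate is below $\varepsilon/4$, then $\varphi(\tilde T)=\varphi(T)-\sigma\le-\varepsilon/5$, and $\mathcal A=-\tilde T/3$ will do. This step only rescales $\tilde T$. We may thus assume $\varphi(T)\ge\varepsilon/5$.

*A map built from samples.* Define $\varphi^\flat$ like $\varphi$, with $X^\flat$ in place of $X$. On contractions, the two differ by at most $\gamma$. By (C1), $\|X^\flat\|\le\Gamma/\sqrt d$, where $\Gamma\le\Lambda^C$.

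Take $\rho$ samples of $(X^\flat,Y)$ and divide them by $2\sqrt\rho$, obtaining $(X_a,Y_a)$. Put
$$H=\sum X_aX_a^*,\qquad K=\sum Y_aY_a^*,\qquad\hat\varphi(\mathcal A)=\operatorname{Re}\sum\langle Y_a,\mathcal AX_a\rangle.$$
For a sufficiently large $\rho=\Lambda^C$, we have $\operatorname{Tr}H,\operatorname{Tr}K\le1$ and $\hat\varphi(T)\ge\varepsilon/30$. Negative powers of $H$ and $K$ are taken on their ranges.

For any linear map $\Phi$ on $Q\mathfrak BQ$, define a map on $P\mathfrak BQ$ by

$$\Phi^\natural(X)=\sum_aK^{-1/2}Y_a\,\Phi(X_a^*H^{-1/2}X).\tag{8}$$

The block rows $[H^{-1/2}X_a]_a$ and $[K^{-1/2}Y_a]_a$ are contractions, so $\|\Phi^\natural\|\le\|\Phi\|$. If $\Phi$ is cheap, so is $\Phi^\natural$.

Now let $\Phi$ be a CP contraction on $\mathfrak B$, with Kraus family $V$. Put
$$\mathcal CV=\sum_aX_aVY_a^*,\qquad\mathcal DV=H^{-1/4}(\mathcal CV)K^{-1/4},\qquad U_l=H^{-1/2}(\mathcal CV_l)K^{-1/2}.$$
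Then $\Phi^\natural(X)=\sum U_l^*XV_l$ and $U_l=PU_l$. The same two block rows show that $\operatorname{col}U\le\operatorname{col}V$ and $\operatorname{row}U\le\operatorname{row}V$. Moreover,

$$\hat\varphi(\Phi^\natural)=\sum_l|\mathcal DV_l|^2\ \ge\ \hat\varphi(\Phi)^2.\tag{9}$$

The equality follows from the definitions. For the inequality, apply Cauchy–Schwarz to $\sum\langle H^{1/4}V_lK^{1/4},\mathcal DV_l\rangle$, and use
$$\sum|H^{1/4}V_lK^{1/4}|^2=\langle K^{1/2},\Phi(H^{1/2})\rangle\le1.$$
For a single matrix $V$, the same formulas give $|\mathcal DV|^2\le\|U\|\|V\|\le|V|^2$. Thus $\|\mathcal D\|\le1$.

It remains to pass from $\hat\varphi$ to $\varphi$, bearing in mind that $\Phi^\natural$ depends on the samples.

*Case (b).* Take $\Phi=T$, whose Kraus family $F$ does not depend on the samples. By (9), $\hat\varphi(T^\natural)\ge\varepsilon^2/900$.

The random vector $(X^\flat F_lY^*)_l$ has squared norm at most $c\|X^\flat\|^2|Y|^2\lesssim c\Gamma^2/d$. Also $\sum|U_l|^2\le rd$. By (C2) and Cauchy–Schwarz,
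$$|4\hat\varphi(T^\natural)-\varphi^\flat(T^\natural)|\lesssim\Gamma/\sqrt\rho.$$
For large $\rho$ and small $\gamma$, this gives $\varphi(T^\natural)\ge\varepsilon^2/300$. Replacing $T$ in (8) by its known approximation changes $T^\natural$ by at most $10^{-4}\varepsilon^2$. Half of the resulting map is the required $\mathcal A$.

*Case (a).* Replace $Y$ by $\mathcal U^*Y/\beta$ in the definitions above. Then $\hat\varphi(T_1)\ge\varepsilon/(50\beta)$. Apply Lemma 2 with $W=\mathcal D^*\mathcal D$. By (9), it yields a cheap $(c_1,r_1)$-bounded map $\Phi$ with $\hat\varphi(\Phi^\natural)\gtrsim\varepsilon^2$. The hidden factor does not depend on $\rho$ or $\Gamma$, and we choose $\gamma$ below this bound.

We may replace $V_l$ by $PV_l$, so that $\sum|U_l|^2$ and $\sum|V_l|^2$ are at most $r_1d$. Split $Y=Y'+Y''$, where $Y'$ contains the singular values up to $t/(r_1\sqrt d)$. Then
$$\|Y''\|_1\le r_1\sqrt d\,|Y|^2/t,\qquad\|\Phi^\natural(X^\flat)\|\le c_1\Gamma/\sqrt d.$$
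So $Y''$ contributes $\lesssim\Gamma/t$ to both $4\hat\varphi$ and $\varphi^\flat$.

The random operator $V\mapsto X^\flat VY'^*$ has norm at most $\Gamma t/(r_1d)$. Applying (C2) to it gives, simultaneously for all such families $U$ and $V$,
$$|4\hat\varphi(\Phi^\natural)-\varphi^\flat(\Phi^\natural)|\lesssim\Gamma/t+\Gamma t/\sqrt\rho.$$
Take $t=\rho^{1/4}$ and $\rho=\Lambda^C$ so large that this is at most $\gamma$. Then $\mathcal A=\mathcal U\Phi^\natural/\beta$ satisfies $\varphi(\mathcal A)\ge2\gamma$ for the original $Y$.

In both cases, $\tilde T$ is a combination of at most $t_0$ cheap maps. ∎

**Lemma 4:** Let $\Lambda^{-C}\le\varepsilon\le\Lambda^{-1}$. If $T$ is $(c,r)$-bounded and $\varepsilon^3$-local, we can compute a cheap $\tilde T$ with $\|T-\tilde T\|\le\varepsilon$.

*Proof:* Let $\varepsilon_1$ be a small constant multiple of $\varepsilon$, and put $P_0=I$. Apply Lemma 3(a) to $P_j$, with accuracy $10^{-4}\varepsilon_1^2$, and let $P_{j+1}$ project onto the span of the ranges of $e$ and $f$. The rank drops by a factor $\Lambda$ each time. So $I$ is a sum of $O(1)$ projections $Q_j=P_j-P_{j+1}$, and $T$ is approximated on each $Q_j\mathfrak BQ_j$.

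For $P\le Q_i$ and $Q\le Q_j$, use
$$P\mathfrak BQ=(P-e)\mathfrak B(Q-f)\ \oplus\ e\mathfrak BQ\ \oplus\ (P-e)\mathfrak Bf.$$
Lemma 3(b) treats the first space with error $\varepsilon_1$. Since $T(X^*)=T(X)^*$, the third may be replaced by $f\mathfrak B(P-e)$. In both remaining spaces, the left rank has dropped by a factor $\Lambda$, and the right projection lies under one of the $Q_j$.

The recursion therefore ends with $O(1)$ mutually orthogonal spaces. It uses only the approximations from the first paragraph, so costs do not compound. Adding the pieces gives error $O(\varepsilon_1)$. ∎

### E. Locating Concentrated Interactions

From now on, $T$ is $(c,r)$-bounded and has at most $N$ input and $N$ output modes. For a set $B$ of input modes, let $1_B$ be its projection, and put $T_B(X)=T(X1_B)$. For a partition $\mathcal P$, put
$$T^{\mathcal P}(X)=(T_B(X))_{B\in\mathcal P}.$$
This map is again $(c,r)$-bounded.

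**Lemma 5:** Let $1/\tau\le\Lambda^C$ be an integer. We can compute a partition $\mathcal P$ into $\tau^{-2}$ sets, and data exhibiting $T^{\mathcal P}$ as $\eta$-local with $\eta\lesssim\sqrt\tau$.

*Proof:* Arrange the input modes as the leaves of a binary tree, all at the same positive depth $O(\log M)$. For a node $v$ and an output mode $j$, put $C_{vj}=T(1_v)_j/c$. Over the nodes of any one depth, these matrices sum to $C_j=T(I)_j/c\le I$.

Give the nodes of one depth independent random signs $s_v$, and evaluate $Y=T(\sum s_v1_v)/c$. Then $\|Y\|\le1$ and $\mathbb Es_vY_j=C_{vj}$. By (C2), averages over $\lesssim\tau^{-2}$ evaluations define Hermitian estimates $\hat C_{vj}$ within $\tau$ of $C_{vj}$, for all $v$ and $j$ at once. We do not form these estimates in full.

Fix $j$ and a projection $f$ in that mode. Put $S_{\rm root}=f$. For a child $v$ of $u$, let $S_v$ be the spectral projection of $S_u\hat C_{vj}S_u$ above $2\tau$. Then
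$$S_vC_{vj}S_v\ge\tau S_v,\qquad\|C_{vj}^{1/2}(S_u-S_v)\|^2\le3\tau.$$
At each depth, and for each leaf $i$, it follows that

$$\sum_v\operatorname{rank}S_v\le\operatorname{Tr}(fC_j)/\tau,\qquad\|C_{ij}^{1/2}(f-S_i)\|^2\lesssim\tau.\tag{10}$$

We visit only the children of nodes with $S_u\ne0$, and store projections through orthonormal bases. Each $Y_j$ is multiplied by all the bases of one depth together. By (10), the cost is $\Lambda^Cn^\omega$ per output mode.

Let $f'$ be the spectral projection of $\sum_iS_i$ above $2/\tau$. Then $f'\le f$, and $\operatorname{rank}f'\le\frac12\operatorname{rank}f$ by (10). Starting from $f_0=I$, repeat the search with $f_{k+1}=f_k'$ until this projection vanishes. Put
$$A_{ij}=\sum_kS_i^{(k)}(f_k-f_{k+1}).$$
There are $O(\log M)$ terms, so

$$\|A_{ij}\|\lesssim1,\quad\sum_iA_{ij}^*A_{ij}\lesssim\frac I\tau,\quad\|C_{ij}^{1/2}(I-A_{ij})\|^2\lesssim\tau,\quad\sum_i\operatorname{rank}A_{ij}\lesssim\frac{\operatorname{Tr}C_j}\tau.\tag{11}$$

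Assign the input modes independently and uniformly to $\tau^{-2}$ sets. By (11) and (C3), for each set $B$ and each $j$,

$$\sum_{i\in B}A_{ij}^*A_{ij}\lesssim I,\qquad\sum_{i\in B}(I-A_{ij})^*C_{ij}(I-A_{ij})\lesssim\tau I.\tag{12}$$

Replace each Kraus operator $F$ of $T^{\mathcal P}$ that comes from the pair $(i,j)$ by $FA_{ij}$. By (4) and (12), this changes the map by $\lesssim\sqrt\tau$.

Factor $A_{ij}=L_{ij}D_{ij}$, where $L_{ij}$ has $\operatorname{rank}A_{ij}$ orthonormal columns. The modified map is $\mathcal UT_1$, with
$$T_1(X)_{(i,j)}=L_{ij}^*\,T(X1_i)_j\,L_{ij},\qquad\mathcal U(Y)_{(B,j)}=\sum_{i\in B}D_{ij}^*Y_{(i,j)}D_{ij}.$$
The map $T_1$ is local and $(c,r)$-bounded. The map $\mathcal U$ is cheap, and $\|\mathcal U\|\lesssim1$ by (4), (11) and (12). Since $\operatorname{Tr}T(I)=\operatorname{Tr}T^*(I)$, the output blocks of $T_1$ have total order $\lesssim Nn\min(1,r/c)/\tau$.

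Two adjustments remain. First, let $m=\lceil c/r\rceil$, and replace the output of $T_1$ by $m$ copies divided by $\sqrt m$. This is an isometry, whose adjoint we absorb in $\mathcal U$. The bounds become $c_1=c/\sqrt m\le r_1=r\sqrt m$, and the total order is $\lesssim Nn/\tau$.

Second, pack the blocks attached to each $i$ diagonally into blocks of order at most $n$, all but one at least half full. This leaves $\lesssim N/\tau$ output modes. ∎

### F. Recursion on the Number of Modes

Given a partition $\mathcal P$ and $\tau>0$, let $Q_B$ be the spectral projection of $T(1_B)$ above $\tau c$, and put $G_B=I-Q_B$. Then

$$T=T_0+\mathcal ST^{\mathcal P},\qquad T_0(X)=\sum_BG_BT_B(X)G_B,\qquad\mathcal S(Y)=\sum_B(Q_BY_B+G_BY_BQ_B).\tag{13}$$

The map $T_0$ is $(c,r)$-bounded, and $T_0(1_B)\le\tau cI$. Since $\sum Q_B\le I/\tau$, we have $\|\mathcal S\|\le2/\sqrt\tau$, whatever the number of sets.

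Put $J=\lceil\Lambda\rceil$.

**Lemma 6:** Suppose $T$ has $N'$ input modes. We can compute a cheap map $\tilde T$, and a partition into at most $2J$ groups of at most $\lceil N'/J\rceil$ modes, such that $\|(T-\tilde T)_B\|\le2/\sqrt J$ for every group $B$.

*Proof:* Take $\mathcal P$ from Lemma 5, with parameter $J^{-14}$. By Lemma 4, we can approximate $T^{\mathcal P}$ within $J^{-2}$. Use (13) with $\tau=J^{-2}$. This gives a cheap $\tilde T$ with $\|T-T_0-\tilde T\|\le2/J$.

Assign the sets of $\mathcal P$ independently and uniformly to $J$ groups. By (C3), each group satisfies $T_0(1_B)\le(3c/J)I$. Thus $\|(T_0)_B\|\le\sqrt{3/J}$ by (4), and the bound follows. Splitting the oversized groups preserves it and adds at most $J$ groups. ∎

**Lemma 7:** There is $\delta_1>0$, depending only on $\delta$, such that we can compute a cheap approximation of any such $T$ with error $M^{-\delta_1}$.

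*Proof:* We describe one step of a recursion, with a parameter $\varepsilon$ that is a small negative power of $M$. If $N'=1$, Lemma 6 suffices.

Otherwise, let $\mathcal P$ be the partition of Lemma 6, with $J'\le2J$ groups. Use (13) with $\tau=16/(\varepsilon^2J)$. The cheap map $T_\sharp=\mathcal S\tilde T^{\mathcal P}$ satisfies

$$\|T-T_0-T_\sharp\|\le\|\mathcal S\|\max_B\|(T-\tilde T)_B\|\le\varepsilon.\tag{14}$$

Let $Z_B(X)=\sqrt{J'}\,G_BT_B(X)G_B$, regarded as a map on the modes of $B$ only. For a uniformly random group, $\mathbb EZ_BZ_B^*=T_0T_0^*$, and $\|Z_B\|^2\le J'\tau\le32/\varepsilon^2$.

Sample $k=\lceil\varepsilon^{-9}\rceil$ groups, and let $\mathcal H$ be the mean of their $Z_BZ_B^*$. By (C2), $\|\mathcal H-T_0T_0^*\|\le\varepsilon^2$, so $0\le\mathcal H\le2$.

Let $t=\lceil\varepsilon^{-2}\rceil$ and $\Omega=(I-\mathcal H/2)^t$. Since $x(1-x/2)^{2t}\le1/t$ on $[0,2]$, we have $\|\Omega T_0\|^2\le2\varepsilon^2$. With (14), the identity $T=\Omega T+(I-\Omega)T$ gives

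$$\Big\|T-\Omega T_\sharp-\frac12\sum_{l<t}(I-\mathcal H/2)^l\cdot\frac1k\sum_{B\text{ sampled}}Z_B(T^*Z_B)^*\Big\|\le3\varepsilon.\tag{15}$$

The maps $Z_B$ and $T^*Z_B$ are CP. They have at most $\lceil N'/J\rceil$ input modes and at most $N$ output modes. Their column and row bounds are, respectively,
$$(\sqrt{J'}\tau c,\ \sqrt{J'}r)\qquad\text{and}\qquad(\sqrt{J'}\tau cr,\ \sqrt{J'}cr).$$
After multiplication by $\varepsilon/6$, both therefore satisfy the hypothesis of the lemma. Each can be evaluated with at most two evaluations of $T$ or $T^*$.

Approximate these normalized maps recursively within $\varepsilon^8$, and substitute in $\mathcal H$ and in (15). The additional error is $O(t^2\varepsilon^6)=O(\varepsilon^2)$.

To achieve accuracy $\varepsilon_l$ at depth $l$, take $\varepsilon=\varepsilon_l^2$ and $\varepsilon_{l+1}=\varepsilon_l^{16}$. The depth is at most $h=\lceil1/\delta\rceil$. At depth $l$, the number of recursive problems, and the number of times their outputs are applied in (15), are at most $\varepsilon_l^{-C}$.

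Choose $\varepsilon_0=M^{-\delta_1}$ with $\delta_1$ so small that $\prod_{l\le h}\varepsilon_l^{-C}\le\Lambda$ and $\varepsilon_h\ge2/\sqrt J$. An evaluation at any depth uses at most $2^h$ evaluations of the original map. The total cost, of construction and of application, is thus $O(\Lambda)$ times that of one step. ∎

### G. Proof of Theorem 3.4

Let $P_i$ be the spectral projection of $S$ on $[2^i,2^{i+1})$. Only $O(\log M)$ of these are nonzero. For $\alpha=(i,i')$, put $F_k^\alpha=P_iF_kP_{i'}$ and $a_\alpha=2^{i-i'}$. Since $P_i\le2^{-i}S$, the hypotheses give
$$\operatorname{col}F^\alpha\le2/a_\alpha,\q\qquad\operatorname{row}F^\alpha\le2a_\alpha.$$

The map $T$ is the sum of the $O(\log^4M)$ maps $T_{\alpha\beta}(X)=\sum_kF_k^{\alpha*}XF_k^\beta$, each of which can be evaluated through $T$. By (4), $\|T_{\alpha\beta}\|\le2\varepsilon$ unless $a_\alpha/a_\beta\in[\varepsilon^2,\varepsilon^{-2}]$. We discard the terms outside this range.

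Each remaining term is obtained by compressing the input and output of the CP map with Kraus family $F^\alpha+F^\beta$, or $F^\alpha$ if $\alpha=\beta$. That map becomes $(1/a_\alpha,a_\alpha)$-bounded after multiplication by $\varepsilon^2/8$. Apply Lemma 7 to it, with $\varepsilon=M^{-\delta_1/3}$. The total error is $\lesssim\varepsilon$, so $\delta'=\delta_1/4$ will do. ∎

*Inexact evaluations.* The theorem remains true if the evaluations come from a linear map $T^\circ$, and its adjoint, with $\|T^\circ-T\|\le M^{-a}$ for a sufficiently large constant $a$.

Indeed, the derived maps amplify the error by only $M^{O(1)}$, because the recursion has bounded depth. In Lemma 3, define $E$ using $T^\circ$; this changes $\varphi(T)$ negligibly. In Lemma 5 and in (13), use the Hermitian parts of the computed matrices. We used only inequalities satisfied by their spectral projections, and never continuity of those projections. These inequalities acquire additive errors $M^{-a+O(1)}$, whereas all thresholds are at least $M^{-O(1)}$, independently of $a$.

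### H. Proof of Theorem 3.2

Call an approximation *accurate* if its error is $M^{-a}$, for a constant $a$ as large as needed.

*Balanced case.* Suppose that we know $S>0$, of condition number $M^{O(1)}$, with $\mathcal L(S)\le0$ and $\mathcal L^*(S)\le0$. The CP maps $T_\lambda=\lambda(\lambda-\mathcal L)^{-1}$ satisfy the hypothesis of Theorem 3.4. They are also contractions, because the positive self-adjoint map $T_\lambda^*T_\lambda$ satisfies $T_\lambda^*T_\lambda(S)\le S$.

Put $\varepsilon=M^{-\delta'}$ and $D=1/(6\sqrt\varepsilon)$. We construct maps $\mathcal Z_\lambda$ with
$$\|I-(\lambda-\mathcal L)\mathcal Z_\lambda\|\le\varepsilon.$$
For $\lambda\ge\|\mathcal L\|/\varepsilon$, take $I/\lambda$.

Suppose $\mathcal Z_{D\lambda}$ is available. Iterative refinement then evaluates $T_{D\lambda}$ accurately in $O(\log M)$ steps. So we can evaluate $T_\lambda$ accurately from $O(D\log M)$ terms of
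$$T_\lambda=D^{-1}\sum_{k\ge0}(1-1/D)^kT_{D\lambda}^{k+1}.$$
Theorem 3.4 supplies a cheap $\tilde T$ within $\varepsilon$ of $T_\lambda$.

The operator $\mathcal N=(\lambda-\mathcal L)(D\lambda-\mathcal L)^{-1}$ satisfies
$$\mathcal N=I-(1-1/D)T_{D\lambda},\qquad\mathcal N^{-1}=I+(D-1)T_\lambda.$$
Thus $\|\mathcal N\|\le2$ and $\|\mathcal N^{-1}\|\le D$. For $\mathcal Z'=\mathcal Z_{D\lambda}(I+(D-1)\tilde T)$, it follows that
$$\|I-(\lambda-\mathcal L)\mathcal Z'\|\le2D\varepsilon+2(1+\varepsilon)D\varepsilon\le6D\varepsilon.$$
Set $\mathcal Z_\lambda=\mathcal Z'(2I-(\lambda-\mathcal L)\mathcal Z')$. Its residual is the square of the previous one, and has norm at most $36D^2\varepsilon^2=\varepsilon$.

An application of $\mathcal Z_\lambda$ uses only two applications of $\mathcal Z_{D\lambda}$. Any prescribed $\lambda\ge M^{-O(1)}$ is reached in $O(1)$ levels. Hence $(\lambda-\mathcal L)^{-1}$ and its adjoint can be prepared and accurately applied in $\Lambda^C$ units.

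*General case.* For $0\le\alpha\le2\kappa$, consider the Gramians
$$P=(\alpha-\mathcal L)^{-1}(I),\qquad Q=(\alpha-\mathcal L^*)^{-1}(I).$$
They decrease with $\alpha$. Applying the positive inverse to $(\alpha-\mathcal L)(I)\le(\alpha+\|\mathcal L(I)\|)I$ bounds $P$ from below, and the same argument applies to $Q$. So both lie between $M^{-O(1)}I$ and $M^{O(1)}I$.

Use the classical balancing transformation [24]:
$$S=(P^{1/2}QP^{1/2})^{1/2},\qquad B=P^{-1/2}S^{1/2},\qquad\hat{\mathcal L}(X)=B^*\,(\mathcal L-\alpha)(B^{-*}XB^{-1})\,B.$$
Then $\hat{\mathcal L}(S)<0$ and $\hat{\mathcal L}^*(S)<0$. These inequalities persist when accurate Hermitian approximations of $P$ and $Q$ are used. The case $\alpha=0$ also shows that

$$\|(\lambda(\lambda-\mathcal L)^{-1})^k\|\le M^{O(1)}\qquad\text{for all }\lambda>0,\ k\ge0.\tag{16}$$

Suppose we can accurately apply $(\alpha-\mathcal L)^{-1}$ and its adjoint. For $\alpha=2\kappa$, a Neumann series does this. Compute the two Gramians, and apply the balanced case to $\hat{\mathcal L}$ with $\lambda=\alpha$. This gives a new solver for $(2\alpha-\mathcal L)^{-1}$, which does not call the old one. By (16), $O(\log M)$ terms of
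$$(\alpha/2-\mathcal L)^{-1}=\sum_{k\ge0}(3\alpha/2)^k(2\alpha-\mathcal L)^{-k-1}$$
give an accurate solver at $\alpha/2$.

After $O(\log M)$ halvings, $\alpha\kappa\le1/4$. The negative of the solver is then an approximate inverse of $\mathcal L$ with residual at most $1/2$. Iterative refinement, for $O(\log(\kappa/\epsilon))$ steps, gives $\mathcal Z$. ∎

### I. Proof of Theorem 3.1

We introduce a fictitious input that acts on every state, and raise its price gradually. Let $\eta=M^{-a}$, with $a$ a large constant, and put
$$\mathcal R_s(X)=\mathcal R(X)+\eta I-X^2/s.$$
Take a real Kraus family $F_k$ of $\Delta$, each member supported on one pair of modes. Then $\mathcal R_s(X)=0$ is the Riccati equation of the Itô system of order $Nn$

$$dx=(Ax+Bu+v)\,dt+\sum_kF_k\begin{bmatrix}x\\u\end{bmatrix}dw_k,\tag{17}$$

with running cost $x^T(Q+\eta I)x+u^TRu+s|v|^2$. This system is stabilized by taking $v$ to be a large negative multiple of $x$. Let $X_s$ be the solution given by Theorem 2.2. It is block diagonal, by uniqueness and invariance under conjugation by $\operatorname{diag}(\pm I,\dots,\pm I)$.

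*Bounds along the path.* By (3), $0\le\mathcal L_\star(X_s-X_\star)+\eta I$. Hence $X_s\le X_\star+\eta\kappa I\le2\kappa I$.

The derivative $\mathcal L_s$ of $\mathcal R_s$ at $X_s$ has the form considered in Theorem 2.1, and $\mathcal L_s(X_s)\le-\eta I$. Thus $\|\mathcal L_s^{-1}(I)\|\le2\kappa/\eta$, and by positivity $\|\mathcal L_s^{-1}\|\le M^{O(1)}$.

For $s\ge s_1:=\kappa^2/\eta$, we have $0\le\mathcal R_s(X_\star)\le\mathcal L_s(X_\star-X_s)$. Therefore

$$X_\star\le X_s\le X_\star+\eta\kappa I\qquad(s\ge s_1).\tag{18}$$

*Starting point.* For a small enough $\zeta=M^{-O(1)}$, we have $\mathcal R(X)+\eta I\ge\eta I/2$ whenever $0\le X\le\zeta I$. For a small enough $s_0=M^{-O(1)}$, the map
$$X\mapsto\big(s_0(\mathcal R(X)+\eta I)\big)^{1/2}$$
then preserves this set and has Lipschitz constant at most $1/2$ on it. Its iterates converge geometrically to $X_{s_0}$.

*Local correction.* For $s_0\le s\le2s_1$, the first two derivatives of $\mathcal R_s(X)$ in $(X,s)$ are bounded by $M^{O(1)}$, in a neighborhood of $(X_s,s)$ of radius $M^{-O(1)}$. There is consequently a uniform $\varrho=M^{-O(1)}$ with the following property.

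If $X^\circ$ is symmetric and within $\varrho$ of $X_s$, the derivative of $\mathcal R_s$ at $X^\circ$ is stable, and its inverse has norm $M^{O(1)}$. Stability follows by testing on $-\mathcal L_s^{-1}(I)$. Theorem 3.2 gives an accurate inverse $\mathcal Z$ of this derivative. For $s\le s'\le(1+\varrho)s$, the map
$$X\mapsto X-\mathcal Z\mathcal R_{s'}(X)$$
has Lipschitz constant at most $1/2$ within distance $3\varrho$ of $X_s$. Its iterates from $X^\circ$ therefore converge geometrically to $X_{s'}$, provided $|X_{s'}-X_s|\le\varrho$. We take real symmetric parts throughout.

*A long step.* Fix $x(0)=x_0$. The square integrable trajectories $(x,u,v)$ of (17) form an affine subspace of a Hilbert space whose squared norm is the cost at $s$. Write its closure as $z_0+\mathcal W$, with $z_0\perp\mathcal W$.

Let $\Pi_v$ be the orthogonal projection on the $v$ component. Let $D$ be its compression to $\mathcal W$, and let $b$ be the projection of $\Pi_vz_0$ on $\mathcal W$. Minimizing $\|z\|^2+h\langle z,\Pi_vz\rangle$ gives, for $|h|<1$,
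$$x_0^TX_{s(1+h)}x_0=\|z_0\|^2+h\langle z_0,\Pi_vz_0\rangle-h^2\langle b,(I+hD)^{-1}b\rangle.$$
Here $0\le D\le I$ and $\|b\|\le\|z_0\|$. So every Taylor coefficient of $h\mapsto X_{s(1+h)}$ has norm at most $2\kappa$.

Take $p=O(\log M)$ and nodes $h_i=i\varsigma$, $0\le i\le p$. Choose $\varsigma=M^{-O(1)}$ so small that local correction reaches every node. On $[0,1/4]$, the derivative of order $p+1$, divided by $(p+1)!$, has norm at most $2\kappa(4/3)^{p+2}$. The interpolating polynomial, evaluated at $h=1/4$, is therefore within $\kappa3^{-p}$ of $X_{5s/4}$ in spectral norm.

Errors at the nodes are amplified by at most $(p+1)\varsigma^{-p}$. Hence $O(\log^2M)$ correction steps per node give $X_{5s/4}$ within $\varrho$.

*End of the path.* After $O(\log M)$ long steps, $s\ge s_1$. Under H), the local correction argument also applies to $\mathcal R$ at $X_\star$, with a radius $M^{-O(1)}$ that does not depend on $\eta$. Every symmetric $X$ within that radius gives a stabilizing gain. By (18), a sufficiently large $a$ places our approximation there, and $O(\log(1/\epsilon))$ further corrections finish the computation.

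We have used Theorem 3.2 for $O(\log M)$ operators with bounds $M^{O(1)}$. Each of them, like $\mathcal R_s$ itself, is evaluated in $O(Nn^\omega+t_\Delta)$ operations. Decreasing $\delta$ by a constant factor absorbs the polynomial bounds and the logarithms. ∎
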